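# Reasoning with Topological and Directional Information about Sums of Regions Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

A qualitative description of a map says which regions touch, which lie north or west of which, and which together make up another. Reasoning with the first two kinds of information is known to be decidable.

This paper shows that adding the third makes it undecidable, where regions are bounded, regular closed and possibly disconnected subsets of the plane. Undecidability holds for a basic RCC8 network, a basic Rectangle Algebra network on the bounding rectangles, and a single constraint saying that one region is the sum of the others. It also holds when the directional information consists of just four cardinal direction constraints. We then allow arbitrary equations between sums, products and differences of regions, and classify every subclass of RCC8. The joint problem with the Rectangle Algebra is NP-complete if the subclass lies in an explicit set of 144 relations, and is equivalent to the halting problem otherwise. With directions along one axis only, it is in PSPACE. Finally, for Jordan measurable regions, we give three binary calculi, for topology, direction and relative size, such that any two have a decidable joint satisfaction problem but the three together do not.

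## 1 Introduction

Qualitative spatial reasoning describes configurations of regions by finitely many relations. Each of its calculi treats one aspect of space. The RCC8 algebra [15] treats topology, and the Rectangle Algebra [2], applied to minimum bounding rectangles, treats direction. Applications mix these aspects, so one wants to know how far calculi can be combined while reasoning remains possible.

Li and Cohn [13] studied the *joint satisfaction problem* (JSP) for RCC8 and the Rectangle Algebra extended to arbitrary regions (ERA). For large subclasses, they separated the problem into a topological part and a directional part. For general directional constraints they gave approximate solutions. They also suggested that qualitative size could be added without difficulty, since size and direction do not interact directly. Later work supported this optimistic picture. The JSP is polynomial for basic RCC8 and ERA networks [14], and is in NP in general [3].

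These languages cannot say that a country *consists of* its provinces. They can say that each province is part of the country, but not that nothing is left over. The missing operation, the sum of regions, belongs to the original RCC theory [15]. Wolter and Zakharyaschev [20] showed that RCC8 with all Boolean operations is decidable over Euclidean spaces. Thus RCC8 tolerates directions, and it tolerates sums.

We prove that it does not tolerate both. As in [13], regions are bounded and may be disconnected. Suppose we are told which provinces touch, which reach the national border, and what the bounding rectangle of each one is. Then no algorithm can decide whether such a map exists (Theorem 4.2). In other words, one sum constraint takes the JSP for basic networks from polynomial time to undecidable. Allowing a fixed error in the bounding rectangles does not help (Corollary 4.1).

The reason is topological. Directional constraints can force four border provinces to go once around a point. The sum constraint forces the area they enclose to be filled. A filling that respects the permitted contacts amounts to a contraction of a loop in a simplicial complex, and the existence of a contraction encodes the word problem for groups.

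The phenomenon does not depend on having a non-binary constraint. Refine the qualitative size calculus by the relation "less than half as large". Over Jordan measurable regions, its combination with RCC8 and ERA is undecidable, although all three pairwise combinations are decidable (Theorem 5.1 and Proposition 5.1). So the absence of direct interaction between two calculi gives no guarantee once a third is present.

We also locate the boundary of decidability when arbitrary equations between sums, products and differences are allowed. Every satisfiable network has a polygonal solution, so satisfiability is recursively enumerable (r.e.). For each subclass of RCC8, the problem is NP-complete or r.e.-complete, according to an explicit condition (Theorem 6.1). If directions refer to a single axis, it is in PSPACE (Theorem 6.2).

Section 2 introduces the calculi and our tools. Section 3 relates maps to loops, and Section 4 derives the undecidability theorem. Section 5 treats size, and Section 6 treats the decidable cases. Related work and conclusions follow in Sections 7 and 8. Two proofs are placed in appendices.

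## 2 Qualitative Calculi and Sums of Regions

### 2.1 Basic Notions

A *region* is a nonempty bounded subset $a$ of $\mathbb R^2$ that is the closure of its interior $a^\circ$. A *polygon* is a finite union of nondegenerate closed triangles. It is *rational* if the triangles have rational vertices.

The basic RCC8 relations are those in Table 1, together with the converses $\mathbf{TPP}^\sim$ and $\mathbf{NTPP}^\sim$. An RCC8 relation is a union of basic ones. We write $\mathbf P$ for $\mathbf{TPP}\cup\mathbf{NTPP}\cup\mathbf{EQ}$.

Table 1: Basic RCC8 relations.

| Relation | Meaning |
|---|---|
| $a\,\mathbf{DC}\,b$ | $a\cap b=\varnothing$ |
| $a\,\mathbf{EC}\,b$ | $a\cap b\ne\varnothing$ and $a^\circ\cap b^\circ=\varnothing$ |
| $a\,\mathbf{PO}\,b$ | $a^\circ\cap b^\circ\ne\varnothing$, $a\not\subseteq b$ and $b\not\subseteq a$ |
| $a\,\mathbf{TPP}\,b$ | $a\subsetneq b$ and $a\not\subseteq b^\circ$ |
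| $a\,\mathbf{NTPP}\,b$ | $a\subseteq b^\circ$ |
| $a\,\mathbf{EQ}\,b$ | $a=b$ |

Let $\mathsf{MBR}(a)=I_x(a)\times I_y(a)$ be the least axis-parallel rectangle containing $a$. For relations $\alpha,\beta$ of the Interval Algebra [1], we write $a\,(\alpha\otimes\beta)\,b$ if $I_x(a)\,\alpha\,I_x(b)$ and $I_y(a)\,\beta\,I_y(b)$. The 169 relations with $\alpha,\beta$ basic generate ERA. The Rectangle Algebra (RA) has the same relations, but its universe consists of the axis-parallel rectangles.

We write $a\,\mathsf W\,b$ (*west of*) if $\max I_x(a)<\min I_x(b)$, and $a\,\mathsf S\,b$ (*south of*) if $\max I_y(a)<\min I_y(b)$. These two relations and their converses are the *cardinal directions*. They generate the Boolean subalgebra DIR9 of ERA. The algebra DIR49 of [13] lies between DIR9 and ERA.

A *network* is a finite set of constraints. An unconstrained pair of variables carries the universal relation $\top$. A network of binary constraints is *basic* if every pair carries a basic relation. Networks on the same variables are joined by $\uplus$.

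### 2.2 Mereological Constraints

The regular closed subsets of the plane form a Boolean algebra, in which the complement of $a$ is $\mathbb R^2\setminus a^\circ$. Sum, product and difference are given by
$$a+b=a\cup b,\qquad a\cdot b=\overline{a^\circ\cap b^\circ},\qquad a-b=\overline{a^\circ\setminus b}.$$

**Definition 2.1.** A *mereological constraint* is an equation between terms built from variables by these three operations. A *sum constraint* is one of the form $u=v_1+\dots+v_m$. An *extended network* is a joint network $\mathcal N_{top}\uplus\mathcal N_{dir}\uplus\mathcal N_{mer}$ of RCC8, ERA and mereological constraints.

Variables denote regions, but a compound term may denote the empty set. A *rescaling* is a map $(x,y)\mapsto(\varphi(x),\psi(y))$, where $\varphi,\psi$ are increasing homeomorphisms of $\mathbb R$. Rescalings preserve solutions of extended networks.

### 2.3 Labelled Partitions

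Fix variables $v_1,\dots,v_n$. A *type* is a subset of $\{1,\dots,n\}$. A type $\tau$ *satisfies* an equation if both sides get the same truth value when $v_i$ is read as "$i\in\tau$" and $+,\cdot,-$ are read as *or*, *and*, *and not*. The empty type satisfies every equation.

A *labelled partition* is a family $(A_\tau)$ of possibly empty regular closed sets, indexed by types, that cover the plane and have pairwise disjoint interiors. We require $A_\tau$ to be bounded for $\tau\ne\varnothing$. The partition *represents* the sets $a_i=\bigcup_{\tau\ni i}A_\tau$. A pair $(\sigma,\tau)$, possibly with $\sigma=\tau$, is a *contact* if $A_\sigma\cap A_\tau\neq\varnothing$.

Table 2 lists four kinds of *elementary statements*. The basic RCC8 relations among regions $a_1,\dots,a_n$ and the truth values of these statements determine each other.

Table 2: Elementary statements and their witnesses.

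| Statement | $(\sigma,\tau)$ is a witness if |
|---|---|
| $a_i\cap a_j\neq\varnothing$ | $i\in\sigma$ and $j\in\tau$ |
| $a_i^\circ\cap a_j^\circ\neq\varnothing$ | $i\in\sigma$ and $j\in\sigma$ |
| $a_i\not\subseteq a_j$ | $i\in\sigma$ and $j\notin\sigma$ |
| $a_i\not\subseteq a_j^\circ$ | $i\in\sigma$ and $j\notin\tau$ |

**Lemma 2.1.** *Every tuple of regions is represented by a labelled partition. For the sets represented by a labelled partition $(A_\tau)$:*

1. *an equation holds iff it is satisfied by every $\tau$ with $A_\tau\ne\varnothing$;*
2. *an elementary statement holds iff some contact witnesses it.*

*Proof.* For existence, let $A_\tau$ be the product of the $a_i$ with $i\in\tau$ and the complements of the other $a_i$.

Any labelled partition is a partition of the unit of the Boolean algebra. Hence a term denotes the union of those $A_\tau$ for which it is true under $\tau$. This gives item 1. It also gives the two middle rows of Table 2, which concern $a_i\cdot a_j$ and $a_i-a_j$. The other rows follow from $a_j=\bigcup_{\tau\ni j}A_\tau$ and $\mathbb R^2\setminus a_j^\circ=\bigcup_{\tau\not\ni j}A_\tau$. □

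We often use the following drawing. Given a walk $w_0,\dots,w_k$ in a graph, cut a square into $k$ concentric square rings and a central square, which we also call a ring. Label the rings $w_0,\dots,w_k$ from the outside inwards. This is a *nest* for the walk. Two distinct rings touch iff they are consecutive. If the size of the square is free, the rings can be given any prescribed positive areas.

### 2.4 Clique Complexes

The *clique complex* $K(G)$ of a finite graph $G$ is the space of vectors $\xi\in[0,1]^{V(G)}$ whose coordinates sum to 1 and whose support is a clique. The *star* of a vertex $v$ is the open set $\mathrm{st}(v)=\{\xi:\xi_v>0\}$. Two stars meet iff their vertices are equal or adjacent. We use standard facts about fundamental groups from [10].

**Definition 2.2.** A *marked graph* $(H,\gamma,p)$ consists of a finite connected graph $H$, an induced cycle $\gamma$ of length at least four, and a vertex $p$ not on $\gamma$. It is *fillable* if $\gamma$ is null-homotopic in $K(H)$.

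The next lemma is a standard consequence of the Novikov–Boone theorem. That theorem provides a finitely presented group to whose word problem the halting problem is many-one reducible [16, Chapter 12].

**Lemma 2.2.** *Deciding whether a marked graph is fillable is r.e.-hard.*

*Proof.* Take such a presentation and a word $w$. Add a generator $t$ and the relator $t^{-1}w$, which does not change the group. Form the presentation complex, with one circle for each generator and one disc for each relator. The circle of $t$ is null-homotopic iff $w=1$ in the group.

Triangulate the complex effectively, with this circle as a subcomplex, and take the barycentric subdivision. The result is the clique complex of its 1-skeleton $H$, because its simplices are the chains of simplices of the triangulation. The circle becomes an induced cycle $\gamma$ of length at least six. Let $p$ be the barycentre of any triangle. □

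## 3 Maps and Loops

Fix a marked graph $(H,\gamma,p)$. We construct networks that are satisfiable exactly when it is fillable.

### 3.1 The Core Network

Choose four distinct vertices of $\gamma$. They cut $\gamma$ into arcs $\gamma_1,\dots,\gamma_4$ in cyclic order, where consecutive arcs share an endpoint. Extend $H$ to a graph $G$ by adding a cycle $F=f_1f_2f_3f_4$ and joining $f_k$ to every vertex of $\gamma_k$. We call $F$ the *frame*. Its vertices correspond to the directions
$$d_1=(-1,0),\quad d_2=(0,1),\quad d_3=(1,0),\quad d_4=(0,-1),$$
with indices read modulo 4.

**Lemma 3.1.** *If $F$ is null-homotopic in $K(G)$, then $(H,\gamma,p)$ is fillable.*

*Proof.* Since $\gamma$ is induced, the neighbours of $f_k$ form the induced path $f_{k-1},\gamma_k,f_{k+1}$. So the maximal cliques meeting $F$ are triangles of two kinds. One kind consists of $f_k$ and an edge of $\gamma_k$. The other consists of $f_k$, $f_{k+1}$ and the common endpoint of $\gamma_k$ and $\gamma_{k+1}$.

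These triangles form an annulus with boundary circles $F$ and $\gamma$, which meets $K(H)$ exactly in $\gamma$. Collapsing the annulus onto $\gamma$ retracts $K(G)$ onto $K(H)$ and carries $F$ once around $\gamma$. □

**Definition 3.1.** The *core network* has a variable for each vertex of $G$, one further variable $u$, and these constraints:

- (C1) $u=\sum_{v\in V(G)}v$;
- (C2) $v\,\mathbf{DC}\,v'$ for distinct non-adjacent vertices $v,v'$ of $G$;
- (C3) $v\,\mathbf{NTPP}\,u$ for each vertex $v$ of $H$;
- (C4) $f_1\,\mathsf W\,p$, $\ p\,\mathsf S\,f_2$, $\ p\,\mathsf W\,f_3$ and $f_4\,\mathsf S\,p$.

One may think of $u$ as a country and of the vertices as its provinces. Only the four frame provinces may reach the border.

### 3.2 From a Solution to a Contraction

A solution may have holes, infinitely many components and wild boundaries. The following argument covers all these cases.

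**Lemma 3.2.** *Suppose regions $a_u$ and $(a_v)_{v\in V(G)}$ satisfy (C1)–(C3). Suppose there is a point $z\in a_u^\circ$ such that $\langle x-z,d_k\rangle>0$ for every $k$ and every $x\in a_{f_k}$. Then $(H,\gamma,p)$ is fillable.*

*Proof.* Take $z$ as the origin. By compactness, there is $\varepsilon>0$ such that $[-\varepsilon,\varepsilon]^2\subseteq a_u^\circ$ and
$$a_{f_k}\subseteq P_k:=\{x:\langle x,d_k\rangle\ge\varepsilon\}\qquad(k=1,\dots,4).$$
Let $Q$ be a closed square centred at the origin with $a_u\subseteq Q^\circ$. Put $c_v=a_v$ for $v\in V(H)$, and
$$c_{f_k}=a_{f_k}\cup\big((Q\setminus a_u^\circ)\cap P_k\big).$$
Every point of $Q\setminus a_u^\circ$ lies in some $P_k$. By (C1), the compact sets $c_v$ therefore cover $Q$.

Distinct non-adjacent vertices still have disjoint sets. For two vertices of $H$ this is (C2). For a vertex of $H$ and a frame vertex it follows from (C2) and (C3). For opposite frame vertices it follows from $P_k\cap P_{k+2}=\varnothing$.

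Choose $\eta>0$ smaller than $\varepsilon$, smaller than $\operatorname{dist}(a_u,\partial Q)$, and smaller than half the distance between any two disjoint sets $c_v,c_{v'}$. For $x\in Q$, define
$$g_v(x)=\max\{0,\ \eta-\operatorname{dist}(x,c_v)\},\qquad g(x)=\frac{(g_v(x))_{v}}{\sum_v g_v(x)}.$$
The denominator is positive, and the support of $g(x)$ is a clique. Thus $g$ is a continuous map from $Q$ to $K(G)$.

Let $x\in\partial Q$. Then $g_v(x)=0$ for all $v\in V(H)$, so $g(x)\in F$. Moreover, $g_{f_k}(x)>0$ implies $\langle x,d_k\rangle>\varepsilon-\eta>0$. Identify $F$ with the boundary of the convex hull of $d_1,\dots,d_4$, by sending $f_k$ to $d_k$ and extending linearly. Under this identification,
$$\langle g(x),x\rangle>0\qquad(x\in\partial Q).$$
So the segment from $x$ to $g(x)$ avoids the origin, and $g|_{\partial Q}$ winds once around $F$. Since this loop extends over $Q$, the cycle $F$ is null-homotopic in $K(G)$. Now apply Lemma 3.1. □

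### 3.3 From a Contraction to a Solution

We first draw a map with a square hole. This can be done effectively, whether or not the marked graph is fillable. Write $S_r=[-r,r]^2$, and let $L_k$ be the side of $S_1$ facing $d_k$.

Choose a homeomorphism $h:\partial S_1\to\gamma\subseteq K(H)$ that maps $L_k$ onto $\gamma_k$, such that $x_v=h^{-1}(v)$ is rational for each vertex $v$ of $\gamma$. The corners of $S_1$ are among the points $x_v$. Cut $\partial S_1$ at one rational point strictly between each two consecutive points $x_v$. This gives closed arcs $J_v\ni x_v$ with $h(J_v)\subseteq\mathrm{st}(v)$. Now proceed in three steps.

1. Give each vertex $v$ of $\gamma$ the piece $\{tx:x\in J_v,\ 1\le t\le2\}$.
2. Give $f_k$ the trapezoid $\{tx:x\in L_k,\ 2\le t\le3\}$.
3. The point $(-\frac54,\frac54)$ is interior to the piece of the vertex $h(-1,1)$. Take a small rational square around this point, inside the interior of the piece and inside $(-\frac32,-1)\times(1,\frac32)$. Replace the square by a rational nest for a walk in $H$ that starts at $h(-1,1)$ and traverses every edge of $H$. Do the same, symmetrically, at $(\frac54,-\frac54)$.

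Let $b_v$ be the union of the pieces labelled $v$, and let $b_u=S_3$.

**Lemma 3.3.** *The sets $b_v$, $v\in V(G)$, have the following properties.*

1. *They are rational polygons with disjoint interiors, and their union is $S_3\setminus S_1^\circ$.*
2. *For $v\neq v'$, the sets $b_v$ and $b_{v'}$ meet iff $vv'$ is an edge of $G$.*
3. *For $v\in V(H)$ we have $S_1\subseteq\mathsf{MBR}(b_v)\subseteq S_2$. Also, $b_p\subseteq S_{3/2}$.*
4. *The set $b_v\cap S_1$ is $J_v$ if $v$ lies on $\gamma$, and is empty otherwise.*

*Proof.* Items 1 and 4 are immediate.

Two pieces from step 1 meet iff their vertices are consecutive on $\gamma$. Two trapezoids meet iff their vertices are consecutive on $F$. The piece of $v$ meets the trapezoid of $f_k$ iff $J_v$ meets $L_k$, that is, iff $v\in\gamma_k$. The nests realize all edges of $H$ and create no other contacts. This proves item 2.

Each vertex of $H$ occurs in both nests, so it has a point northwest of $S_1$ and a point southeast of $S_1$. The vertex $p$ occurs only in the nests. This proves item 3. □

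Let $\mathcal N^H_{top}$ and $\mathcal N^H_{dir}$ be the basic RCC8 and ERA networks satisfied by $b_u$ and the $b_v$. Both are computable from the marked graph. In $\mathcal N^H_{top}$, adjacent vertices are related by $\mathbf{EC}$ and other distinct vertices by $\mathbf{DC}$. Frame vertices are $\mathbf{TPP}$ of $u$, and vertices of $H$ are $\mathbf{NTPP}$ of $u$. The network $\mathcal N^H_{dir}$ entails (C4), since $b_p\subseteq S_{3/2}$ and $\langle x,d_k\rangle\ge2$ on $b_{f_k}$. Put
$$\mathcal N^H=\mathcal N^H_{top}\uplus\mathcal N^H_{dir}\uplus\{\text{(C1)}\}.$$

**Theorem 3.1.** *For a marked graph $(H,\gamma,p)$, the following are equivalent.*

1. *It is fillable.*
2. *$\mathcal N^H$ has a solution by rational polygons $a_v$ with $\mathsf{MBR}(a_v)=\mathsf{MBR}(b_v)$ for every variable $v$.*
3. *$\mathcal N^H$ is satisfiable.*
4. *The core network is satisfiable.*

*Proof.* Clearly 2 implies 3. Also 3 implies 4, because $\mathcal N^H$ entails (C1)–(C4). To obtain 1 from 4, apply Lemma 3.2 with any $z\in a_p$.

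Assume 1. Then $h$ extends to a continuous map $h:S_1\to K(H)$. The preimages of the stars form an open cover of $S_1$. By the Lebesgue number lemma, we can cut $S_1$ into congruent closed squares, each of which $h$ maps into some star $\mathrm{st}(v)$. Label each square with one such $v\in V(H)$. Let $a_v$ be the union of $b_v$ and the squares labelled $v$, and let $a_u=S_3$.

The $a_v$, $v\in V(G)$, are rational polygons with disjoint interiors and union $S_3$. By Lemma 3.3(3), their bounding rectangles are those of the $b_v$. So (C1) and $\mathcal N^H_{dir}$ hold, as do the topological constraints involving $u$.

It remains to exclude new contacts, which could only arise in $S_1$. The frame provinces miss $S_1$. For $v\in V(H)$, Lemma 3.3(4) gives $h(a_v\cap S_1)\subseteq\mathrm{st}(v)$. Thus, if $a_v$ and $a_{v'}$ meet in $S_1$, then their stars meet, and $v,v'$ are equal or adjacent. This proves 2. □

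**Lemma 3.4.** *Any two of the three parts of $\mathcal N^H$ are jointly satisfiable, whether or not the marked graph is fillable.*

*Proof.* The $b_v$ with $b_u=S_3$ satisfy the topological and directional parts. Replacing $b_u$ by $S_3\setminus S_1^\circ$ satisfies the directional part and (C1).

For the topological part and (C1), draw a nest for a walk in $G$ that starts at $f_1$ and traverses every edge. Add one isolated square for each of $f_2,f_3,f_4$, and let $u$ denote the union of all pieces. □

**Example 3.1.** Let $K(H)$ be the barycentric subdivision of a triangulated compact connected surface with a single boundary circle $\gamma$. If the surface is a disc, then $\mathcal N^H$ is satisfiable. If it is a torus with an open disc removed, then $\mathcal N^H$ is unsatisfiable. In the second case $\gamma$ is null-homologous, so the obstruction is not detected by homology.

*Remark 3.1.* In Lemma 3.2 we may take $z\in a_p^\circ$, so non-strict versions of (C4) also suffice. In particular, (C4) can be replaced by four basic constraints of the cardinal direction calculus [9], read over possibly disconnected regions. The first says that $f_1$ occupies exactly the three western tiles of $p$, and the others are analogous.

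## 4 Combining Topological, Directional and Sum Constraints

### 4.1 Polygonal Solutions

We first show that extended networks never need wild regions. This gives the upper bound that matches Theorem 3.1.

**Theorem 4.1.** *Every satisfiable extended network has a solution by rational polygons.*

*Proof.* Let $(A_\tau)$ represent a solution $(a_i)$. Only one $A_\tau$ is unbounded. So there is $\delta>0$ such that any two disjoint nonempty sets $A_\sigma,A_\tau$ are at distance at least $\delta$.

Cut the plane by a locally finite family of horizontal and vertical lines into closed cells of diameter less than $\delta/2$. Include the lines through the sides of every $\mathsf{MBR}(a_i)$. For a cell $Q$, put
$$T(Q)=\{\tau:A_\tau\cap Q^\circ\ne\varnothing\}.$$
This set is nonempty, and it equals $\{\varnothing\}$ for all but finitely many cells. We need two facts.

(a) *If $z\in A_\tau$, then $\tau\in T(Q)$ for some cell $Q\ni z$.* The cells containing $z$ form a neighbourhood of $z$. Since $A_\tau$ is regular closed, this neighbourhood contains a nonempty open subset of $A_\tau$, which cannot lie within the grid lines.

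(b) *A pair $(\sigma,\tau)$ is a contact iff $\sigma\in T(Q)$ and $\tau\in T(Q')$ for some intersecting cells $Q,Q'$.* One direction follows from (a), and the other from the choice of $\delta$.

Both facts survive rescaling, so we may now assume that the grid is the integer grid. Cut each cell $Q$ into rational triangles labelled by members of $T(Q)$, so that every label in $T(Q)$ occurs at every corner of $Q$. To do this, divide $Q$ into quarters and cut each quarter into a fan at the corresponding corner of $Q$.

Let $A'_\tau$ be the union of the triangles labelled $\tau$, and let $(a'_i)$ be the rational polygons represented by $(A'_\tau)$. Intersecting cells share a corner. By (b), the partitions $(A_\tau)$ and $(A'_\tau)$ therefore have the same contacts. By Lemma 2.1, the $a'_i$ satisfy the topological and mereological constraints.

If $i\in\tau\in T(Q)$, then $Q^\circ$ meets $\mathsf{MBR}(a_i)$, so $Q\subseteq\mathsf{MBR}(a_i)$. Hence $a'_i\subseteq\mathsf{MBR}(a_i)$. Conversely, by (a), each point of $a_i$ lies in a cell whose four corners belong to $a'_i$. Thus $\mathsf{MBR}(a'_i)=\mathsf{MBR}(a_i)$, and the directional constraints hold too. □

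### 4.2 Undecidability

**Theorem 4.2.** *Satisfiability of extended networks over bounded, possibly disconnected plane regions is r.e.-complete. It remains so under either of the following restrictions.*

1. *The RCC8 and ERA networks are basic, and the mereological part is a single sum constraint.*
2. *The network consists of $\mathbf{DC}$ and $\mathbf{NTPP}$ constraints, four cardinal direction constraints, and a single sum constraint.*

*Proof.* We can enumerate all tuples of rational polygons and test each one against a network. By Theorem 4.1, satisfiability is therefore r.e. Hardness follows from Lemma 2.2 and Theorem 3.1, using $\mathcal N^H$ for the first restriction and the core network for the second. □

By Lemma 3.4, the first restriction remains undecidable even under the promise that any two of the three parts are jointly satisfiable.

Li and Cohn [13] proposed satisfying topological constraints exactly and directional constraints approximately. With a sum constraint, even a coarse approximation is out of reach.

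**Corollary 4.1.** *Consider inputs consisting of a basic RCC8 network, a sum constraint, and a rational rectangle $r_v\subseteq[-3,3]^2$ for each variable $v$. No algorithm distinguishes the following two cases.*

1. *There is a polygonal solution with $\mathsf{MBR}(a_v)=r_v$ for all $v$.*
2. *There is no solution in which each side coordinate of each $\mathsf{MBR}(a_v)$ differs from that of $r_v$ by less than $1/4$.*

*Proof.* Use $\mathcal N^H_{top}$, (C1) and $r_v=\mathsf{MBR}(b_v)$. A fillable marked graph gives case 1. The gap between $r_p$ and $r_{f_k}$ in direction $d_k$ is at least $1/2$, so any solution within the stated tolerance satisfies (C4). By Theorem 3.1, a marked graph that is not fillable gives case 2. □

**Corollary 4.2.** *Under either restriction of Theorem 4.2, no effective proof system refutes exactly the unsatisfiable networks. Moreover, no computable function of the network bounds the number of triangles needed for a polygonal solution of a satisfiable network.*

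*Proof.* Such a proof system would make unsatisfiability r.e., and hence satisfiability decidable. The existence of a solution with a given number of triangles is a first-order statement about the real field, and is decidable [19]. So a computable bound would also give a decision procedure. □

## 5 Combining Topological, Directional and Size Constraints

We now drop mereological constraints and return to binary calculi. Throughout this section, regions are *Jordan measurable*, meaning that their boundaries have Lebesgue measure zero. We write $|a|$ for the area of $a$.

The size calculus QS [7] has basic relations $<_s$, $=_s$ and $>_s$, which compare areas. Let $\mathrm{QS}_5$ be its refinement by *much smaller* and *much larger*. Its five basic relations say that $|a|/|b|$ lies in
$$(0,\tfrac12),\qquad[\tfrac12,1),\qquad\{1\},\qquad(1,2],\qquad(2,\infty),$$
respectively. Write $a\succeq b$ for the $\mathrm{QS}_5$ relation $|a|\ge|b|/2$.

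**Proposition 5.1.** *Over Jordan measurable regions, the JSP for any two of RCC8, ERA and $\mathrm{QS}_5$ is decidable.*

*Proof.* For RCC8 and ERA, decidability is proved in [3]. By Theorem 4.1, the restriction on regions makes no difference.

An ERA network and a $\mathrm{QS}_5$ network are jointly satisfiable iff each is satisfiable. Indeed, size constraints are unchanged when all areas are scaled by a common factor, and every rectangle is the MBR of polygons of every sufficiently small positive area. Satisfiability of size constraints alone is a question of linear arithmetic.

For RCC8 and $\mathrm{QS}_5$, consider the labelled partition of a solution. The types $\tau$ with $A_\tau\ne\varnothing$, together with their contacts, form a graph that contains the empty type. This graph is connected, because the plane is. The boundary of each $A_\tau$ lies in $\bigcup_i\partial a_i$, so $|a_i|=\sum_{\tau\ni i}|A_\tau|$.

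Conversely, take any connected graph of types that contains the empty type, with positive weights on the other types. Draw a nest for a walk that starts at the empty type and traverses every edge, and give the exterior the empty type. This realizes the graph as a contact graph, and the ring areas can be chosen to realize the weights.

So it suffices to search the finitely many such graphs in which every index occurs. For each, we check the topological constraints by Lemma 2.1 and the size constraints by linear arithmetic. □

**Theorem 5.1.** *The JSP for RCC8, DIR9 and $\mathrm{QS}_5$ is undecidable, both over Jordan measurable regions and over polygons. The same therefore holds with ERA in place of DIR9.*

*Proof.* Given a marked graph, attach pendant vertices to $p$ until the number of vertices of $G$ is a power of two. This does not affect fillability. Take a complete binary tree with leaves $V(G)$ and root $u$. Introduce a variable for each node, and one more variable $q$.

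Impose (C2), (C3), the constraint $q\,\mathbf{NTPP}\,u$, and (C4) with $q$ in place of $p$. For each internal node $y$ with children $y',y''$, impose
$$y'\,\mathbf P\,y,\qquad y''\,\mathbf P\,y,\qquad y'\,(\mathbf{DC}\cup\mathbf{EC})\,y'',\qquad y'\succeq y,\qquad y''\succeq y.\tag{1}$$

Suppose this network has a solution. In (1), the set $a_{y'}\cap a_{y''}$ lies in the boundaries of the two regions, so it has measure zero. Hence $a_{y'}\cup a_{y''}$ has full measure in $a_y$. The open set $a_y^\circ\setminus(a_{y'}\cup a_{y''})$ is then null, and so empty. Taking closures gives $a_y=a_{y'}\cup a_{y''}$. By induction (C1) holds. Lemma 3.2, with $z\in a_q$, shows that the marked graph is fillable.

Conversely, suppose it is fillable. Take the polygons $a_v$ constructed in Theorem 3.1, and let $q$ denote $a_p$. Fix a number $M$ larger than all their areas. Keeping $q$ unchanged, add the following pairwise disjoint pieces:

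- strictly west of $S_3$, a nest for a walk that starts at $f_1$, then stays in $H$ and visits every vertex of $H$;
- strictly north, east and south of $S_3$, one square for $f_2$, $f_3$ and $f_4$, respectively.

Every leaf receives at least one new ring or square. Choose their areas so that every leaf has total area $M$. Let each internal node denote the union of the leaves below it.

The leaves have disjoint interiors and equal areas, so (1) holds. New contacts occur only along edges of $G$, so (C2) holds. The outer ring of the new nest belongs to $f_1$, so (C3) holds. The placement of the new pieces preserves the constraints on $q$. We thus have a polygonal solution, and Lemma 2.2 finishes the proof. □

The refinement of QS is unnecessary if directional constraints have their original meaning as constraints on rectangles.

**Theorem 5.2.** *The JSP for RCC8, RA and QS is undecidable when variables occurring in RA constraints range over axis-parallel rectangles and the other variables range over Jordan measurable regions.*

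*Proof.* We modify the preceding network. Let $\mathsf s,\mathsf f,\mathsf m,\mathsf{eq}$ be the interval relations *starts*, *finishes*, *meets* and *equals*. Replace each constraint $y'\succeq y$ by
$$r'\,(\mathsf s\otimes\mathsf{eq})\,r,\quad r''\,(\mathsf f\otimes\mathsf{eq})\,r,\quad r'\,(\mathsf m\otimes\mathsf{eq})\,r'',\quad r'=_s r'',\quad y=_s r,\quad y'=_s r',$$
where $r,r',r''$ are fresh rectangle variables. These constraints can be met iff $|a_{y'}|=|a_y|/2$.

Next, add fresh rectangle variables $r_k$ with $f_k\,\mathbf P\,r_k$. Impose the four directional constraints between $r_k$ and $q$, instead of between $f_k$ and $q$.

The new network entails the old one. If the marked graph is fillable, the solution constructed above has exact halves at every internal node. It yields a solution of the new network when we shrink $q$ to a small square and take $r_k=\mathsf{MBR}(a_{f_k})$. □

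## 6 Further Discussions

We return to extended networks over arbitrary regions. Besides the sum, the core network uses non-tangential inclusion and directions along two axes. We show that both are needed for undecidability.

### 6.1 Subclasses of RCC8

Let $\mathcal T_8$ be the set of RCC8 relations $\theta$ such that
$$\mathbf{NTPP}\subseteq\theta\Rightarrow\mathbf{TPP}\subseteq\theta\qquad\text{and}\qquad\mathbf{NTPP}^\sim\subseteq\theta\Rightarrow\mathbf{TPP}^\sim\subseteq\theta.$$
It has $3\cdot3\cdot2^4=144$ members, including six of the eight basic relations.

**Lemma 6.1.** *Satisfiability of extended networks whose topological constraints lie in $\mathcal T_8$ is in NP.*

*Proof.* See Appendix A. □

**Theorem 6.1.** *Let $\mathcal S$ be any set of RCC8 relations, and let $\mathrm{DIR9}\subseteq\mathcal D\subseteq\mathrm{ERA}$. Consider extended networks with topological constraints from $\mathcal S\cup\{\top\}$, directional constraints from $\mathcal D$, and arbitrary mereological constraints. Their satisfiability problem is NP-complete if $\mathcal S\subseteq\mathcal T_8$, and r.e.-complete otherwise.*

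*Proof.* Satisfiability is NP-hard for unions of the interval relations *before*, *intersects* and *after* [8]. DIR9 expresses these relations on the $x$-axis. Together with Lemma 6.1, this settles the first case.

In the second case, after exchanging arguments if necessary, some $\theta\in\mathcal S$ contains $\mathbf{NTPP}$ but not $\mathbf{TPP}$. Then $x\,\mathbf{NTPP}\,y$ holds iff there is a region $c$ with
$$x\,\theta\,y,\qquad x+y=y,\qquad y-x=c.$$
Indeed, since $c$ is nonempty, the two equations say that $x$ is a proper part of $y$.

Next, $x\,\mathbf{DC}\,y$ holds iff there is a region $x'$ with
$$x\,\mathbf{NTPP}\,x',\qquad y-x'=y.$$
The equation says that $y$ misses the interior of $x'$, which gives one direction. For the other, let $x'$ be the closure of a small open neighbourhood of $x$.

We can therefore express the core network, which proves r.e.-hardness. Theorem 4.2 gives the upper bound. □

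### 6.2 Directions along One Axis

Call an ERA relation *horizontal* if it has the form $\alpha\otimes\top$ for an interval relation $\alpha$.

**Theorem 6.2.** *Satisfiability of extended networks whose directional constraints are horizontal is in PSPACE.*

*Proof.* See Appendix B. □

With one axis, a solution exists as soon as certain paths of types exist. With two axes, such paths may be forced to form a loop that must also be filled.

## 7 Related Work

Sistla and Yu [18] developed rule systems for cardinal directions combined with some part-whole relations. Li and Cohn [13] formulated the JSP for RCC8 and ERA in the setting used here. Liu, Li and Renz [14] and Cohn, Li, Liu and Renz [3] determined its complexity, and also treated the cardinal direction calculus. All the joint problems in [3] are in NP, and none has a sum operation. Gerevini and Renz [7] combined RCC8 with QS.

Wolter and Zakharyaschev [20] added Boolean terms to RCC8 and proved PSPACE-completeness over Euclidean spaces. Their language detects that the space is connected, but cannot detect its dimension. Our use of types and of paths between them follows this line of work, and Theorem 6.2 extends it to one directional axis. Concentric constructions around witness points are common in the realization of RCC8 networks; see, for example, [13, Appendix B].

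The closest undecidability results are due to Kontchakov, Nenov, Pratt-Hartmann and Zakharyaschev [12]. They concern Boolean terms together with a *connectedness predicate*. Some of their languages can force regions to have infinitely many components. Extended networks have no connectedness predicate and, when satisfiable, always have polygonal solutions. Without Boolean terms, RCC8 is in NP over disc-homeomorphs [17] and is decidable with a convexity predicate [4].

The use of loop contractibility as a source of undecidability is borrowed from elsewhere. Gafni and Koutsoupias [5] and Herlihy and Rajsbaum [11] used it to show that the solvability of distributed tasks is undecidable. Lemma 3.2 uses the classical nerve map, with a winding argument related to the Hex theorem [6]. The filling step in Theorem 3.1 is a form of simplicial approximation. Our contribution is to show that ordinary topological and directional constraints express this problem once a sum or a size ratio is available, and to identify fragments in which they cannot.

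## 8 Conclusion and Future Work

For bounded, possibly disconnected plane regions, a single sum constraint makes joint reasoning with RCC8 and ERA undecidable. This holds for basic networks, and it survives a fixed tolerance in the bounding rectangles. With arbitrary mereological constraints, $\mathcal T_8$ is the largest subclass of RCC8 whose combination with ERA is decidable. Over Jordan measurable regions, undecidability also arises from three binary calculi whose pairwise combinations are decidable.

Our constructions rely on regions having many components. They do not settle the problem with one sum constraint when every variable must denote a simple region. Theorems 5.1 and 5.2 also leave untouched the exact combination of RCC8, ERA and QS suggested in [13], since one refines QS and the other uses RA. A further task is to find natural conditions on the contact graph that guarantee decidability. Theorem 3.1 shows that any such condition must control contractibility in the associated clique complex.

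## A Proof of Lemma 6.1

Let $(A_\tau)$ represent a solution $(a_i)_{i=1}^n$. Select a set $Z$ of $O(n^2)$ pairs $(z,\sigma)$, with $\sigma\neq\varnothing$ and $z\in A_\sigma$, as follows.

- Whenever $a_i\cap a_j\ne\varnothing$, include pairs $(z,\sigma)$ and $(z,\tau)$ with the same point $z$, where $i\in\sigma$ and $j\in\tau$.
- For each true statement in the two middle rows of Table 2, include a pair $(z,\sigma)$ such that $(\sigma,\sigma)$ witnesses it.
- For each side of each $\mathsf{MBR}(a_i)$, include a pair $(z,\sigma)$ with $z$ on that side and $i\in\sigma$.

Rescale so that the selected points have integer coordinates between 1 and $|Z|$. Every $\mathsf{MBR}(a_i)$ then has integer corners.

Let $(z,\sigma)\in Z$. As in fact (a) in the proof of Theorem 4.1, some unit cell $Q$ with corner $z$ satisfies $A_\sigma\cap Q^\circ\neq\varnothing$. This cell lies in $\mathsf{MBR}(a_i)$ for all $i\in\sigma$. Draw in $Q$ a triangle with apex $z$ and diameter less than $1/2$, and label it $\sigma$. Choose triangles with the same apex to meet only at that apex. Triangles with different apexes are automatically disjoint. Rational coordinates with $O(\log n)$ bits suffice.

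Give the closure of the rest of the plane the empty type. Let $(a'_i)$ be the regions represented by this labelled partition. By construction, $\mathsf{MBR}(a'_i)=\mathsf{MBR}(a_i)$. Every type that occurs now also occurred before, so the mereological constraints hold.

Every new contact between nonempty types is an old contact, and the selected witnesses are retained. So the statements in the first three rows of Table 2 keep their truth values. Every triangle touches the part with the empty type, so all statements in the last row are now true. Consequently, the only changes of basic relation are from $\mathbf{NTPP}$ to $\mathbf{TPP}$ and from $\mathbf{NTPP}^\sim$ to $\mathbf{TPP}^\sim$. These changes preserve every constraint in $\mathcal T_8$.

The list of labelled triangles is thus a certificate of polynomial size. A verifier checks that any two triangles share at most one point and that every index occurs in some label. It then computes the contacts and bounding rectangles, and checks the constraints by Lemma 2.1. □

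## B Proof of Theorem 6.2

Guess a basic RCC8 network $\Theta$ refining $\mathcal N_{top}$, with $\mathbf{EQ}$ on the diagonal and converse relations on converse pairs. Also guess nondegenerate intervals $I_1,\dots,I_n$ that satisfy the horizontal constraints and have even integer endpoints in $[0,4n]$. By rescaling, it suffices to decide whether $\Theta\uplus\mathcal N_{mer}$ has a solution with $I_x(a_i)=I_i$ for all $i$.

The network $\Theta$ assigns a truth value to each elementary statement. Call a set $X$ of types *permitted* if every member satisfies $\mathcal N_{mer}$ and no pair in $X\times X$ witnesses a statement that is false under $\Theta$.

For each integer $c\in[0,4n]$, define a graph $\Gamma_c$. Its vertices are the pairs $(\lambda,\rho)$ of types such that $\{\lambda,\rho\}$ is permitted and
$$[c-1,c]\subseteq I_i\ \text{ for all } i\in\lambda,\qquad[c,c+1]\subseteq I_i\ \text{ for all } i\in\rho.\tag{2}$$
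Two vertices $(\lambda,\rho)$ and $(\lambda',\rho')$, possibly equal, form an edge if $\{\lambda,\rho,\lambda',\rho'\}$ is permitted. Call $(\sigma,\tau)$ *available at $c$* if both $\sigma$ and $\tau$ occur among the four types of some edge in the component of $(\varnothing,\varnothing)$.

We claim that the required solution exists iff the following hold.

1. Each statement true under $\Theta$ has a witness that is available at some $c$.
2. For each $i$ and each endpoint $c$ of $I_i$, some pair $(\sigma,\sigma)$ with $i\in\sigma$ is available at $c$.

*Necessity.* Let $(A_\tau)$ represent a solution. Let $z\in A_\sigma\cap A_\tau$, where $\sigma\neq\varnothing$, and let $x$ be the abscissa of $z$. If $x$ is an even integer, put $c=x$. Otherwise, let $c$ be the odd integer with $|x-c|<1$. It suffices to show that $(\sigma,\tau)$ is available at $c$.

Let $\ell$ be the vertical line through $z$, and let $\ell^-$ and $\ell^+$ be the open half-planes to its left and right. Define
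$$E_{\lambda\rho}=\ell\cap\overline{A_\lambda\cap\ell^-}\cap\overline{A_\rho\cap\ell^+}.$$
These finitely many closed sets cover $\ell$. If $E_{\lambda\rho}\ne\varnothing$, then (2) holds, because the endpoints of the $I_i$ are even. If $E_{\lambda\rho}$ meets $E_{\lambda'\rho'}$, then the four corresponding parts of the partition have a common point. By Lemma 2.1, the two pairs then form an edge of $\Gamma_c$.

The line $\ell$ is connected and $E_{\varnothing\varnothing}\ne\varnothing$. Hence every $(\lambda,\rho)$ with $E_{\lambda\rho}\ne\varnothing$ lies in the component of $(\varnothing,\varnothing)$.

Since $A_\sigma$ is regular closed, $z$ is a limit of points of $A_\sigma\setminus\ell$. So $\sigma$ is a coordinate of some $(\lambda,\rho)$ with $z\in E_{\lambda\rho}$. The same holds for $\tau$. Therefore $(\sigma,\tau)$ is available at $c$.

*Sufficiency.* For each requirement in 1 and 2, take a walk in the relevant $\Gamma_c$ that starts at $(\varnothing,\varnothing)$ and ends with the edge providing the available pair. Draw its nest in a unit square centred on the line $x=c$. Place these squares at different heights, so that they are disjoint. In a ring labelled $(\lambda,\rho)$, give the left half type $\lambda$ and the right half type $\rho$. Give the exterior of the squares the empty type.

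Every contact lies within a permitted set. So the equations hold, and no statement false under $\Theta$ becomes true. The four halves of two consecutive rings have a common point, so condition 1 makes all remaining statements true. By (2), every piece whose type contains $i$ projects into $I_i$. By condition 2, both endpoints of $I_i$ are attained. This proves the claim.

Each vertex of $\Gamma_c$ has $2n$ bits, and adjacency can be tested in polynomial time. The polynomially many walks can be guessed one step at a time. The problem is therefore in nondeterministic polynomial space, which equals PSPACE by Savitch's theorem. □
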